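# A Short Proof for Learning Decision Trees With Module Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Meng [7] consider decision trees over $Z_N^n$ whose internal nodes evaluate functions $ax_i \pmod N$ with one common, unknown coefficient $a$. Their main theorem states that such a tree with $s$ leaves can be learned in polynomial time from $s(s+1)\gamma(N)$ equivalence queries and $s^2n\gamma(N)$ membership queries, where $\gamma(N)\ge 2$ is the number of divisors of $N$. We give a self-contained proof based on two elementary lemmas of linear algebra. Our learner asks at most $(s^2+3)/2$ equivalence queries and $2s^2n$ membership queries, and it allows the coefficient to change from node to node.

## 1 Introduction

Two general methods learn decision trees exactly from equivalence and membership queries. Bshouty's monotone theory [4] moves positive examples toward negative ones until no coordinate can be moved. It takes $O(s^2)$ such walks, each costing $O(n^2)$ membership queries. The method of multiplicity automata, in the form given by Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [1], uses each counterexample to enlarge an invertible matrix of function values. It finds the new row and column by a binary search in the style of Rivest and Schapire [8], which costs a logarithmic factor (see also [2]). Neither analysis, as it stands, gives $O(s^2n)$ membership queries for all $s$ and $n$.

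Chen and Meng [7] follow the first method. They convert the tree into two normal forms and develop a modular notion of minterm under the Hamming order. They then classify the submodules of $Z_N$ and run one learner for each submodule. The correctness and query bounds of that learner (their Lemma 6.1) are quoted from a separate manuscript.

We follow the second method, and need no normal forms, minterms, submodules or parallel runs. Every fact about learning that we use is proved below. The only property of a module function that matters is that it depends on one variable.

The rank argument and the enlargement of invertible matrices come from [1], which is the closest earlier work and already implies polynomial learnability of these trees. Hypotheses with one matrix per variable appear in Bshouty, Tamon and Wilson [5]. Finding relevant variables as they are needed is an idea of Blum, Hellerstein and Littlestone [3]. Our contribution is Lemma 4.1, which replaces the binary search and yields the required count. We have not found it in the literature.

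Section 2 fixes the model. Section 3 bounds the rank of a tree, and Section 4 proves the search lemma. Section 5 presents the algorithm and the main theorem, and Section 6 concludes.

## 2 The Learning Model

Let $N\ge2$ and $Z_N=\{0,\dots,N-1\}$. The learner knows $N$ and $n$ and must identify a target $f:Z_N^n\to\{0,1\}$. A *membership query* returns $f(x)$ at a chosen point $x$. An *equivalence query* $EQ(h)$ either confirms that $h=f$, in which case the learner stops, or returns a *counterexample* $e$ with $h(e)\ne f(e)$. As in [7], hypotheses need not be trees. Ours have polynomial size and can be evaluated in polynomial time.

We write points as words. Thus $pq$ is a concatenation, $x_{\le l}$ consists of the first $l$ letters of $x$, and $x_{>l}$ consists of the rest. Concatenation extends to sets of words. All vectors and matrices are over the field with two elements.

## 3 Decision Trees With Module Nodes and Their Rank

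We use the definition in [7]. Each internal node carries a function $ax_i \pmod N$ and has $N$ children, one for each element of $Z_N$. An input starts at the root and moves to the child named by the value of the current function. The label, 0 or 1, of the leaf it reaches is the value of $f$. A tree with $k$ internal nodes therefore has $s=(N-1)k+1$ leaves.

Suppose $k\ge1$, and put $r=\min\{k,\lfloor (s+1)/2\rfloor\}$. Then

$$2r\le s+1,\qquad k+Nr\le k+(N-2)k+2r\le 2s. \tag{1}$$

For $P\subseteq Z_N^l$ and $S\subseteq Z_N^{n-l}$, let $F(P,S)$ be the matrix $(f(pq))_{p\in P,\,q\in S}$. We omit the braces when $P$ or $S$ is a single word.

**Lemma 3.1.** *Every matrix $F(P,S)$ has rank at most $r$.*

**Proof.** Call a set $X_1\times\dots\times X_n\subseteq Z_N^n$ a *box*, and identify it with its indicator function. A box gives a matrix of rank at most one, so it suffices to write $f$ as a sum of at most $r$ boxes.

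The inputs reaching any given node form a box. Hence $f$ is the sum of the boxes of the 1-leaves. Modulo 2, it is also the sum of $Z_N^n$ and the boxes of the 0-leaves. These two sums have $s+1$ terms together, so one has at most $\lfloor (s+1)/2\rfloor$ terms. Finally, the inputs that pass from a given internal node directly to a 1-leaf form a box, and $f$ is the sum of these $k$ boxes. □

## 4 Finding Faults in a Sequence of Vectors

Let $c_0,\dots,c_m$ be hidden column vectors of dimension at most $r$, whose entries can be read one at a time. Let $B_1,\dots,B_m$ be known matrices of matching sizes. A *fault at $l$* is a position in which $c_{l-1}$ differs from $B_lc_l$. The search below can be long, but only when it finds many faults.

**Lemma 4.1.** *Let $i<j$. Suppose that we know $c_j$ and a position in which $c_i$ differs from $B_{i+1}\cdots B_jc_j$. Then in polynomial time we can find, for some $d\ge1$, one fault at each of $d$ distinct indices in $(i,j]$, reading at most*

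$$d(j-i)+(2d-1)(2r-1)$$

*entries.*

**Proof.** We use induction on $j-i$. Subtracting the known vector $B_{l+1}\cdots B_jc_j$ from each $c_l$, $i\le l\le j$, preserves the faults in $(i,j]$. So assume that $c_j=0$ and that we have seen an entry 1 in $c_i$.

A *chain* is a sequence $z=(z_i,\dots,z_b)$ with $b\le j$ and $z_{l-1}=B_lz_l$ for $i<l\le b$. It is determined by its last vector. We keep an index $t$, initially $i+1$, such that a 1 has been seen in $c_{t-1}$ and nothing has been read beyond $c_t$. A *candidate* is a chain with $b\ge t$ that agrees with all the entries seen in $c_i,\dots,c_t$. Repeat the following step while a candidate exists.

> Find a longest candidate $z$ by Gaussian elimination. Since $z_{t-1}\ne0$, also $z_t\ne0$. Read $c_t$ in a position where $z_t$ is 1. If the answer is 1, increase $t$ by one.

Because $c_j=0$, the index $t$ never exceeds $j$.

We claim that at most $r$ answers are 0. Consider any moment at which a 0 is read, and take the candidates that have led to an answer 0 so far. The set of candidates only shrinks, so each of these chains is at least as long as the current one and reaches the current $t$. Cut them all off after $z_t$. Each has a 1 in the position where it was tested, and all later ones have a 0 there. They are therefore linearly independent. Chains ending at $t$ form a space of dimension at most $r$, which proves the claim.

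So the loop stops, having received $t-i-1$ answers 1. Now read all of $c_t$. The number of entries read so far is at most $(t-i)+(2r-1)$.

If $c_t=0$, the 1 seen in $c_{t-1}$ is a fault at $t$, and we are done with $d=1$.

If $c_t\ne0$, then $t<j$, and the induction hypothesis applies to $(t,j]$. Moreover, the chain with last vector $z_t=c_t$ was not a candidate. It therefore disagrees with an entry seen in some $c_{i'}$ with $i\le i'<t$, so the induction hypothesis also applies to $(i',t]$. Suppose that we find $d_1$ faults in $(i',t]$ and $d_2$ faults in $(t,j]$, and put $d=d_1+d_2$. The total number of entries read is at most

$$(d_1+1)(t-i)+d_2(j-t)+(2d-1)(2r-1).$$

This is within the bound, since $d_1+1\le d$ and $d_2\le d$. The recursion makes $2d-1<2(j-i)$ calls in all, so its time is polynomial. □

## 5 An Algorithm for Learning Decision Trees With Module Nodes

The learner keeps a positive example $u$ and a list of $m$ variables on which $f$ is known to depend. It renames the variables so that these are $x_1,\dots,x_m$. For $1\le l\le m$ it keeps prefixes $P_l\subseteq Z_N^l$ and suffixes $S_l\subseteq Z_N^{n-l}$ such that $F(P_l,S_l)$ is invertible. The set $P_0$ contains just the empty word. The hypothesis is

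$$h(x)=A_1(x_1)\cdots A_m(x_m),\qquad A_l(b)=F(P_{l-1}b,\,S_l)\,F(P_l,S_l)^{-1}.$$

We will always have $|P_m|=1$, so this product is a single bit. For $m=0$ it is 1. No membership query is asked twice.

**The Algorithm**

1. $EQ(0)\to u$. Set $m=0$.
2. $EQ(h)\to e$.
3. For $i=m+1,\dots,n$ in turn, replace $e_i$ by $u_i$ and query $f(e)$. As soon as the value changes, exchange coordinates $i$ and $m+1$ throughout, increase $m$ by one, set $P_m=\{u_{\le m}\}$ and $S_m=\{u_{>m}\}$, and go to step 2.
4. If the value never changed, apply Lemma 4.1 on $(0,m]$ with $c_l=F(P_l,e_{>l})$ and $B_l=A_l(e_l)$, reading entries by membership queries.
5. For each fault found, at index $l$ and position $p\in P_{l-1}$, add $pe_l$ to $P_l$ and $e_{>l}$ to $S_l$. Go to step 2.

**Theorem 5.1.** *The algorithm learns any decision tree with module nodes over $Z_N^n$ in polynomial time. If the tree has $s$ leaves, it asks at most $(s^2+3)/2\le s(s+1)\gamma(N)$ equivalence queries and at most $2s^2n\le s^2n\gamma(N)$ membership queries.*

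**Proof.** A constant target takes at most two equivalence queries and no membership queries. Assume that $f$ is not constant, so that $k\ge1$.

*The steps are valid.* The exchange in step 3 leaves the existing matrices unchanged, and the new matrix $F(P_m,S_m)=(f(u))=(1)$ is invertible.

If step 4 is reached, then $e$ is still a counterexample, because $h$ ignores the coordinates that were replaced. Also $e_{>m}=u_{>m}$. This forces $m\ge1$, since $u$ is not a counterexample to the constant 1. We have $c_m=(1)$ and $B_m=c_{m-1}$, so there is no fault at $m$, and $P_m,S_m$ remain as step 3 set them. Furthermore,

$$c_0=f(e)\ne h(e)=B_1\cdots B_mc_m,$$

so Lemma 4.1 applies. A fault at $l$ in position $p$ says that

$$f(pe_le_{>l})-F(pe_l,S_l)\,F(P_l,S_l)^{-1}F(P_l,e_{>l})\ne0 .$$

The left side is the Schur complement of $F(P_l,S_l)$ in the matrix obtained by appending row $pe_l$ and column $e_{>l}$. That matrix is therefore invertible. In particular, the appended row and column are new.

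*Equivalence queries.* From now on let $m$ denote the largest value it takes. Each listed variable occurs in the tree, so $m\le\min\{k,n\}$. Each $P_l$ starts with one element and, by Lemma 3.1, never has more than $r$. Hence at most $m(r-1)$ faults are found in all. Every counterexample in step 2 yields a new variable or at least one fault. So the algorithm stops with a correct hypothesis, and the number of equivalence queries is at most

$$2+mr\le 2+\frac{(s-1)(s+1)}2=\frac{s^2+3}2 .$$

*Membership queries.* These have three sources.

- The $m$ rounds that find a variable cost at most $n$ each.
- A round that has $m'$ listed variables and finds $d$ faults costs at most $(n-m')+dm'+(2d-1)(2r-1)\le d(n+4r-2)$.
- Since $P_l\subseteq P_{l-1}Z_N$ by construction, the matrices $A_l(b)$ need only the values of $f$ on $P_{l-1}Z_NS_l$. This set only grows, and it has at most $Nr^2$ points.

Using $m\le\min\{k,n\}$ and then (1), the total is at most

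$$
\begin{aligned}
mn+m(r-1)(n+4r-2)+mNr^2&=mrn+m\,[\,Nr^2+(2r-2)(2r-1)\,]\\
&\le n\,[\,r(k+Nr)+(2r-2)(2r-1)\,]\\
&\le n\,[\,(s+1)s+(s-1)s\,]\;=\;2s^2n .
\end{aligned}
$$

*Time.* There are $O(s^2)$ rounds. Each computes at most $nN$ matrices of size at most $r\times r$ and runs the search of Lemma 4.1 at most once. As $r,N\le s$, the time is polynomial in $n$ and $s$. □

**Remark 5.2.** Theorem 5.1 contains Theorem 7.4 of [7], together with the polynomial running time claimed in that paper. The learner is deterministic and is given neither $s$ nor any coefficient. The proof is unchanged if each node applies its own arbitrary map $Z_N\to Z_N$ to one variable.

**Remark 5.3.** Lemma 6.1 of [7] allows $n$ membership queries per walk. We have not seen the manuscript [6] from which it is quoted. That count cannot be obtained simply by stopping Bshouty's walk after one pass, as the following example shows.

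Take $N=2$ and the variable order $y_1,y_1',b_1,\dots,y_q,y_q',b_q,z$. Let $f=0$ if $z=0$. Otherwise let $f=y_i\vee y_i'$ for the least $i$ with $b_i=1$, and let $f=1$ if there is no such $i$. This tree has $3q+2$ leaves. Consider the $2^q$ positive examples with $z=1$, all $b_i=1$, and all $y_i\ne y_i'$. From each of them, one pass toward the all-zero negative example clears only the $b_i$. The resulting monotone term covers none of the other examples, so the one-pass learner can be given $2^q$ counterexamples.

## 6 Concluding Remarks

The theorem of Chen and Meng follows from a rank bound and a search whose cost is charged to the rank it gains. The arithmetic of $Z_N$ plays no part, and the factor $\gamma(N)$ can be replaced by 2. Lemma 4.1 does not mention trees, so it may also be useful for processing counterexamples to general multiplicity automata.
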